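\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate,natbib}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\clip}{clip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}

\title{Sparsity-free error bounds for the estimation of canonical vectors in the $p\gg N$ setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies the group-penalized estimator of canonical vectors introduced by Gaynanova, Booth and Wells. Their theorem on variable selection and row-wise error requires a tuning parameter of order $s\sqrt{\log p/N}$, where $s$ is the number of relevant features, and later refinements still require $N\gtrsim s\log p$. We show that the same conclusions hold for the same estimator at the order $\sqrt{\log p/N}$ for every $s$, including $s\gg N$, with no bound on the largest eigenvalue of the covariance matrix. For two groups no assumption is added. For a bounded number of groups the constant depends on the separation of the groups, and at worst the factor $s$ is replaced by $\sqrt s$. The proof uses rotation invariance to show that the optimality conditions, which hold in the sample, also hold approximately in the population. Next, we construct a one-pass estimator that attains the sparsity-free rate under fourth moments and with no bound on the separation. Finally, a lower bound shows that the error bound is minimax optimal for two groups.
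\end{abstract}

\section{Introduction}
Classification studies in genomics, imaging and many other fields record far more features than subjects. With $G$ groups, Linear Discriminant Analysis summarizes the $p$ features by $G-1$ linear combinations, the \textit{canonical vectors}, whose coefficients show which features separate the groups. The classical estimates break down when $p$ is much larger than the sample size $N$ \citep{BL04}. The usual remedy is to penalize the coefficients and to assume that only a small number $s$ of features have non-zero coefficients.

For two groups, \citet{CL11} and \citet{MZY12} estimate the canonical vector without first estimating a covariance structure. \citet{GBW16} extend the second proposal to any number of groups through one convex problem with a group penalty, and call the method MGSDA. Their Theorem~1 assumes normality and an irrepresentable condition and has three conclusions: irrelevant features are excluded, the relevant features are retained if they are strong enough, and each row of the matrix of canonical vectors is estimated to within a multiple of the tuning parameter $\lambda$. The failure probability has the form $ps\exp(-cN\lambda^2/s^2)$, so the theorem is informative when $\lambda\gtrsim s\sqrt{\log p/N}$ and $N\gtrsim s^2\log p$.

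The dependence on $s$ has since been reduced. For two groups, \citet{KL15} prove exact recovery when $N\gtrsim s\log p$ and all non-zero coefficients are at least of order $\sqrt{\log p/N}$, and they show that this order is necessary. For several groups, \citet{GK15} prove exact recovery by MGSDA when $N\gtrsim (G-1)s\log p$ and all non-zero rows are at least of order $\sqrt{s\log p/N}$. Both papers use a weaker form of the irrepresentable condition than \citet{GBW16}. Related guarantees on selection, estimation and classification are due to \citet{MYZ19}, \citet{CZ19} and \citet{G20}. Each of these results restricts $s$ or the $\ell_1$ norm of the coefficients. None describes individual coefficients when a few strong features are accompanied by very many weak ones that jointly carry a fixed share of the signal.

The situation in linear regression is similar. Sup-norm bounds for the lasso are given by \citet{L08} and \citet{W09}. The result closest to ours is Theorem~5.1 of \citet{BZ22}, for a Gaussian design with controlled eigenvalues and $s\log(p/s)$ small relative to $N$. Precise descriptions of the lasso are also available when $p$ is proportional to $N$ and the covariance matrix is well conditioned \citep{CMW23}.

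The purpose of this article is to remove $s$ from the theorem of \citet{GBW16}. For a bounded number of groups we obtain:
\begin{enumerate}[(a)]
\item all three conclusions for MGSDA itself as soon as $\lambda\gtrsim\chi\sqrt{\log p/N}$, where $\chi=1$ for two groups, $\chi=O(1)$ when the Mahalanobis distances between the groups are bounded, and $\chi=O(\sqrt s)$ in all cases;
\item the same conclusions for a new one-pass estimator, without the factor $\chi$ and with normality replaced by a fourth moment condition;
\item a matching minimax lower bound on the row-wise error for two groups.
\end{enumerate}
We know of no earlier row-wise bound at this rate, with an unknown covariance matrix, that restricts neither the number of non-zero coefficients nor their $\ell_1$ norm.

The main step is to show that the \emph{population} gradient of the loss at the estimator is of order $\lambda$. Earlier proofs invert the sample covariance matrix of the relevant features, which is singular when $s>N$. We show instead that a combination of one feature and the group scores that is uncorrelated with the residual in the population is nearly uncorrelated with it in the sample. This compares each feature with the group scores, whose covariance with the residual can be controlled directly.

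Section~\ref{s:method} sets out the model and the two estimators. Section~\ref{s:theory} states the results, and Section~\ref{s:disc} lists what remains open. All proofs are in Appendix~A.

\section{Methodology}\label{s:method}
\subsection{Notation}
For a vector, $\|\cdot\|_q$ is the $\ell_q$ norm, and $e_j$ is the $j$th coordinate vector. For a matrix $M$ with rows $m_i$, viewed as column vectors, let $\|M\|_\infty=\max_i\|m_i\|_1$ and $\|M\|_{\infty,2}=\max_i\|m_i\|_2$. The spectral and Frobenius norms are $\|M\|_2$ and $\|M\|_F$. By the triangle inequality, $\|M_1M_2\|_{\infty,2}\le\|M_1\|_\infty\|M_2\|_{\infty,2}$. We write $K=G-1$.

\subsection{Estimation problem}
We observe independent $X_1,\dots,X_N\in\R^p$ with labels $Y_i\in\{1,\dots,G\}$, where $G\ge2$ and $N\ge2G$. Group $g$ has mean $\mu_g$, and all groups share a positive definite covariance matrix $\Sigma_W$. The group sizes $n_g\ge1$ are fixed and $\pi_g=n_g/N$. The proofs in \citet{GBW16} treat the balanced case of this design. If the labels are random, our statements hold conditionally on them.

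Let $\Pi_r=\sum_{g\le r}\pi_g$ and define scores $y_g\in\R^K$ by
\[
y_{gr}=\sqrt{\frac{\pi_{r+1}}{\Pi_r\Pi_{r+1}}}\ \ (g\le r),\qquad
y_{r+1,r}=-\sqrt{\frac{\Pi_r}{\pi_{r+1}\Pi_{r+1}}},\qquad y_{gr}=0\ \ (g>r+1).
\]
They satisfy $\sum_g\pi_gy_g=0$ and $\sum_g\pi_gy_gy_g^\top=I$. The contrast matrices of \citet{GBW16} are $\Delta=\sum_g\pi_g\mu_gy_g^\top$, with rows $\delta_j$, and $D=\sum_g\pi_g\bar X_gy_g^\top$, where $\bar X_g$ is the sample mean of group $g$. With $\mu=\sum_g\pi_g\mu_g$ we have $\mu_g=\mu+\Delta y_g$, and the total covariance matrix is $\Sigma=\Sigma_W+\Delta\Delta^\top$. The canonical vectors span the same space as the columns of either of
\[
\tilde\Psi=\Sigma_W^{-1}\Delta,\qquad \Psi'=\Sigma^{-1}\Delta .
\]

Let $A$ be any non-empty set that contains the indices of the non-zero rows of $\Psi'$, and let $s$ be its size. Define
\[
\Gamma=\Sigma_{A^cA}\Sigma_{AA}^{-1},\qquad\kappa=\|\Gamma\|_\infty,\qquad
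\phi=\|\Sigma_{AA}^{-1}\|_\infty,\qquad\sigma^2=\max_j\Sigma_{jj}.
\]
When $A$ is the support of $\Psi'$, $\kappa$ and $\phi$ are the constants of \citet{GBW16}. The choice $A=\{1,\dots,p\}$ is also allowed, and then $\kappa=0$.

\begin{prop}\label{p:pop}
Let $\Omega=(I+\Delta^\top\Sigma_W^{-1}\Delta)^{-1}$. Then $\Psi'=\tilde\Psi\Omega$, $\Delta_{A^c}=\Gamma\Delta_A$ and $\Sigma_{W,A^cA}=\Gamma\Sigma_{W,AA}$. If $V_{A^c}=0$, then
\[
(\Delta-\Sigma V)_{A^c}=\Gamma(\Delta-\Sigma V)_A,\qquad
\|V-\Psi'\|_{\infty,2}\le\phi\|\Delta-\Sigma V\|_{\infty,2}.
\]
\end{prop}

\subsection{Estimation criterion}
Let $W$ be the pooled within-group sample covariance matrix, with divisor $N-G$. The MGSDA estimator $\hat V$ is any minimizer over $V\in\R^{p\times K}$ of
\begin{equation}\label{eq:f}
f(V)=\frac12\Tr(V^\top WV)+\frac12\|D^\top V-I\|_F^2+\lambda\sum_{j=1}^p\|v_j\|_2 .
\end{equation}
The selected set is $\hat A=\{j:\hat v_j\ne0\}$. With $T=W+DD^\top$, the KKT conditions give $\|D-T\hat V\|_{\infty,2}\le\lambda$. In view of Proposition~\ref{p:pop}, the task is to prove a similar bound with $\Delta$ and $\Sigma$ in place of $D$ and $T$.

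\subsection{Sequential algorithm for non-normal data}\label{s:alg}
Criterion \eqref{eq:f} is not suited to heavy tails. Suppose that two groups of equal size both have independent $t_5$ coordinates, so that $\Psi'=0$, and let $p=N^6$. By symmetry $P(|d_j|>1)\ge\frac12P(|X_{1j}|>N)\ge cN^{-5}$. Hence, with probability tending to one, $\hat V\neq0$ for all $\lambda\le1$. We therefore consider a second estimator.

Let $n=\lfloor N/4\rfloor$. For $t=1,\dots,n$, draw labels $g$ and $g'$ independently from $(\pi_1,\dots,\pi_G)$, take the next unused observations $X$ and $X'$ from these groups, and set
\[
x_t=(X-X')/\sqrt2,\qquad z_t=(y_g-y_{g'})/\sqrt2 .
\]
If a group runs out of observations, set $\bar V=0$. Otherwise $\bar V$ is the output of Algorithm~\ref{alg}. Besides $\lambda$, the algorithm takes a level $\alpha\in(0,1)$ and a scale $\tau>0$, and uses
\[
\ell=\log\frac{3pK}{\alpha},\qquad\beta=\frac1\tau\sqrt{\frac\ell n},\qquad
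\Lambda=\frac{\beta n\lambda}{\sqrt K},\qquad\omega(u)=\cosh\big((|u|-\Lambda)_+\big).
\]
The derivative $\omega'$ and the function $\clip(u)=\max\{-1,\min(u,1)\}$ act coordinate-wise. The algorithm takes $O(NpG)$ operations.

\begin{algorithm}[ht]
\begin{algorithmic}
\For{$r=1$ \textbf{to} $K$}
\State $S_0\gets0\in\R^p$
\For{$t=1$ \textbf{to} $n$}
\State $v^{(t)}\gets\omega'(S_{t-1})\big/\big\{4\beta\tau^2\sum_{j=1}^p\omega(S_{t-1,j})\big\}$
\State $S_t\gets S_{t-1}+\clip\big(\beta x_t(z_{tr}-x_t^\top v^{(t)})\big)$
\EndFor
\State column $r$ of $\bar V\gets n^{-1}\sum_{t=1}^nv^{(t)}$
\EndFor
\end{algorithmic}
\caption{One-pass estimation of canonical vectors.}\label{alg}
\end{algorithm}

The ingredients are known: exponentiated gradient updates \citep{KW97}, thresholding of accumulated gradients \citep{X10}, and truncation \citep{C12}. \citet{SWL14} show that thresholding keeps the iterates of a streaming algorithm inside the true support, under bounded gradients and a strengthened irrepresentable condition. Controlling the average gradient along the path, rather than the loss, is the idea behind online multiaccuracy \citep{OKK25} and gradient equilibrium \citep{AJT25}. What we add is a sparsity-free guarantee on the coefficients under fourth moments.

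\section{Theory}\label{s:theory}
We begin with the estimator defined by \eqref{eq:f}. Let $\nu=1+\|\Delta^\top\Sigma_W^{-1}\Delta\|_2$, and note that $\nu-1$ is at most the largest squared Mahalanobis distance between two groups. For $\alpha\in(0,1)$ define
\[
\eps=\sqrt{\frac{G+\log(pN/\alpha)}{N}},\qquad
\chi=\begin{cases}1,&G=2,\\ \min\{\nu,\ 1+\sigma\sqrt{s\phi}\},&G\ge3.\end{cases}
\]

\begin{thm}\label{t:main}
There is an absolute constant $C_0$ with the following property. Assume that the groups are normal, $\kappa<1$ and $\lambda\ge C_0\sigma\eps/(1-\kappa)$. Then, with probability at least $1-\alpha$, every minimizer $\hat V$ of \eqref{eq:f} satisfies the following.
\begin{enumerate}
\item $\hat V_{A^c}=0$.
\item If $\lambda\ge C_0\sigma\chi\sqrt G\,\eps$, then $\|\Delta-\Sigma\hat V\|_{\infty,2}\le\lambda+C_0\sigma\chi\sqrt G\,\eps$.
\item Under the condition of part 2, $\|\hat V-\Psi'\|_{\infty,2}\le2\phi\lambda$. In particular, $\hat A$ contains every $j$ with $\|\psi_j'\|_2>2\phi\lambda$.
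\end{enumerate}
\end{thm}

For fixed $G$, $\sigma$ and $\kappa$, the failure probability has the form $CpN\exp(-cN\lambda^2/\chi^2)$. Thus $\chi$ takes the place of $s$ in the exponent of \citet{GBW16}. Part~1 is a short application of the primal--dual witness method of \citet{W09}, which \citet{KL15} and \citet{GK15} also use. The substance of the theorem is part~2. With $A=\{1,\dots,p\}$ and $G=2$, that part involves the distribution only through the largest marginal variance.

Let $\Psi_{\min}=\min_{j\in A}\|\psi'_j\|_2$ and consider the conditions
\begin{itemize}
\item[(C1)] $p\ge N\to\infty$, $\kappa<1$, and $G$, $\sigma$, $\chi$ and $1/(1-\kappa)$ are bounded.
\item[(C2)] $\sqrt{\log p/N}\ll\lambda_N<\Psi_{\min}/(2\phi)$.
\end{itemize}

\begin{corollary}\label{c:exact}
If the groups are normal, $A$ is the support of $\Psi'$, and (C1) and (C2) hold, then $P(\hat A=A)\to1$.
\end{corollary}

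For bounded $\phi$, the required signal is smaller by a factor $s$ than in \citet{GBW16} and by a factor $\sqrt s$ than in \citet{GK15}. It has the order obtained for two groups by \citet{KL15}. Since $\Psi'^\top\Sigma\Psi'\preceq I$, we always have $s\Psi_{\min}^2\le K\phi$, so (C2) itself forces $N\gg s\log p$. Theorem~\ref{t:main} carries no such implicit restriction, because it does not ask that all relevant features be strong.

The constant $\phi$ depends on the means and can be large when $\tilde\Psi$ is dense, even if $\Sigma_W=I$. It can be replaced by $\phi_W=\|\Sigma_{W,AA}^{-1}\|_\infty$ if the target is determined only up to an invertible $K\times K$ factor. Such a factor changes neither the support nor the span of the canonical vectors.

\begin{corollary}\label{c:within}
In the setting of Theorem~\ref{t:main}, let $\lambda\ge C_0\sigma\nu\sqrt G\,\eps$. With probability at least $1-\alpha$, the singular values of $M_0=I-\Delta^\top\hat V$ lie in $[1/(32\nu),2]$ and
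\[
\|\hat V-\tilde\Psi M_0\|_{\infty,2}\le2\phi_W\lambda .
\]
\end{corollary}

For example, take $A=\{1,\dots,p\}$. The identity, equicorrelation and autoregressive matrices in the simulations of \citet{GBW16} all have $\phi_W\le9$. For these matrices, bounded $G$, $p\ge N$ and \emph{arbitrary} means with bounded $\nu$, every row is estimated at the rate $\sqrt{\log p/N}$. Discarding the rows with $\|\hat v_j\|_2\le2\phi_W\lambda$ then removes all irrelevant features and keeps all those with $\|\tilde\psi_j\|_2>128\nu\phi_W\lambda$. Neither sparsity nor an irrepresentable condition is needed for this.

We next drop normality and the factor $\chi$. Assume that for some $\vartheta\ge3$,
\begin{equation}\label{eq:mom}
\E\big[\{v^\top(X_i-\mu_g)\}^4\mid Y_i=g\big]\le\vartheta\,(v^\top\Sigma_Wv)^2\quad\text{for all $g$ and all $v\in\R^p$},
\end{equation}
and let $\bar\sigma^2=\max_{j,g}\{\Sigma_{W,jj}+(\mu_{gj}-\mu_j)^2\}$. Normal groups have $\vartheta=3$.

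\begin{thm}\label{t:seq}
Assume \eqref{eq:mom} and $\kappa<1$. Let $\tau^2\ge8\vartheta\bar\sigma^2$, $\bar\eps=\tau\sqrt{K\ell/n}$ and $\lambda\ge9\bar\eps/(1-\kappa)$. Then, with probability at least $1-\alpha-\sum_ge^{-n_g/6}$,
\[
\bar V_{A^c}=0,\qquad\|\Delta-\Sigma\bar V\|_{\infty,2}\le\lambda+5\bar\eps,\qquad
\|\bar V-\Psi'\|_{\infty,2}\le2\phi\lambda .
\]
\end{thm}

Finally, the rate $\phi\sqrt{\log p/N}$ cannot be improved, including its linear dependence on $\phi$. The proof transfers to discriminant analysis a construction used for regression by \citet{CG17} and \citet[Proposition~4.2]{JM18}.

\begin{thm}\label{t:lower}
Let $G=2$, $n_1=n_2$, $p\ge N^3$ and $6\le\phi_0\le\sqrt{N/\log p}$. For every estimator $V$ there is a normal model with $\kappa=0$, $\phi\le\phi_0$, $\sigma^2\le2$ and $s\le1+\phi_0\sqrt{N/\log p}$ under which
\[
P\left(\|V-\Psi'\|_{\infty,2}\ge\frac{\phi_0}{70}\sqrt{\frac{\log p}N}\right)\ge\frac14 .
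\]
\end{thm}

In this setting Theorems~\ref{t:main} and~\ref{t:lower} determine the minimax error up to an absolute constant. Its order is the same for every bound on $s$ between $1+\phi_0\sqrt{N/\log p}$ and $p$.

\section{Discussion}\label{s:disc}
We have shown that the row-wise accuracy of MGSDA, and its exclusion of irrelevant features, do not rest on sparsity. Sparsity is needed only if every relevant feature is to be found.

Two questions remain open. For $G\ge3$ our bound for MGSDA deteriorates as the groups become widely separated. Theorem~\ref{t:seq} shows that this loss is not intrinsic to the estimation problem, but we do not know whether MGSDA actually suffers it. Also, the bounds are explicit in $G$ but we do not claim that they are optimal in $G$. Up to $\log N$, Theorem~\ref{t:main} involves $G(G+\log p)$ and Theorem~\ref{t:seq} involves $G\log(pG)$, where one might hope for $G+\log p$.

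\section*{Appendix A}

\subsection*{Proof of Proposition~\ref{p:pop}}
\begin{proof}
The identity $\Sigma\tilde\Psi=\Delta\Omega^{-1}$ gives $\Psi'=\tilde\Psi\Omega$. If $V_{A^c}=0$, then $\Delta-\Sigma V=\Sigma_{\cdot A}(\Psi'-V)_A$, which gives both displayed claims. Taking $V=0$ yields $\Delta_{A^c}=\Gamma\Delta_A$. Hence $\Sigma_{W,A^cA}=\Sigma_{A^cA}-\Delta_{A^c}\Delta_A^\top=\Gamma\Sigma_{W,AA}$.
\end{proof}

\subsection*{Auxiliary lemmas for Theorem~\ref{t:main}}
The letter $C$ denotes absolute constants that may change from line to line and do not depend on $C_0$. The constant $C_0$ is chosen large enough relative to all of them. Put $\eps_1=\sqrt G\,\eps$ and note that $\eps_1\ge G/\sqrt N$.

We use two standard Gaussian bounds, in which each inequality fails with probability at most $e^{-u^2/2}$. First, for a standard normal $k\times d$ matrix with $k\ge d$, the largest singular value is at most $\sqrt k+\sqrt d+u$ and the smallest is at least $\sqrt k-\sqrt d-u$ \citep[Theorem~II.13]{DS01}. Second, if $\xi$ is a standard normal vector and $R$ is a fixed matrix with $K$ columns, then Gaussian concentration gives
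\begin{equation}\label{eq:gauss}
\|R^\top\xi\|_2\le\|R\|_2(\sqrt K+u).
\end{equation}

We first write \eqref{eq:f} as a regression. Choose an orthonormal basis of the orthogonal complement of the constant vector in $\R^N$ whose first $K$ elements are $(y_{Y_i,r}/\sqrt N)_{i\le N}$, $r=1,\dots,K$. Express the columns of the data matrix in this basis and divide by $\sqrt N$. The result is the $(N-1)\times p$ matrix
\[
\bX=E\Delta^\top+Z,\qquad E=\begin{pmatrix}I_K\\0\end{pmatrix},
\]
where $Z$ has independent $N(0,\Sigma_W/N)$ rows. Subscripts on $\bX$ and $Z$ refer to columns. The first $K$ rows of $\bX$ form $D^\top$, and the remaining block has cross-product matrix $(N-G)W/N$. Let $J$ be diagonal, with its first $K$ entries equal to $1$ and the others equal to $\sqrt{N/(N-G)}$. Then
\[
f(V)=\tfrac12\|JR(V)\|_F^2+\lambda\sum_j\|v_j\|_2,\qquad R(V)=E-\bX V,
\]
and we have $JE=E$, $T=\bX^\top J^2\bX$ and $0\preceq J^2-I\preceq(2G/N)I$. By strict convexity of the squared norm, all minimizers have the same residual $\hat R=R(\hat V)$.

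\begin{lemma}\label{l:kkt}
The matrix $M=E^\top\hat R=I-D^\top\hat V$ is symmetric, and
\[
\hat R^\top\hat R\preceq\hat R^\top J^2\hat R\preceq M\preceq I,\qquad
\sum_j\|\hat v_j\|_2\le\frac K\lambda,\qquad
\max_{\|x\|_2=1}\|\hat Vx\|_1\le\frac{\sqrt K\|M\|_2}{\lambda}.
\]
The same holds if $f$ is minimized subject to $V_{A^c}=0$.
\end{lemma}
\begin{proof}
The KKT conditions read $\bX^\top J^2\hat R=\lambda U$, where $\|u_j\|_2\le1$ and $\hat v_j=\eta_ju_j$ with $\eta_j=\|\hat v_j\|_2$. Since $E=\hat R+\bX\hat V$,
\[
M=E^\top J^2\hat R=\hat R^\top J^2\hat R+\lambda\sum_j\eta_ju_ju_j^\top .
\]
For a unit vector $x$ this gives $\|J\hat Rx\|_2^2\le x^\top Mx=(Ex)^\top J\hat Rx\le\|J\hat Rx\|_2$, so $x^\top Mx\le1$. Taking traces, $\lambda\sum_j\eta_j\le K\|M\|_2\le K$. By the Cauchy--Schwarz inequality,
\[
\|\hat Vx\|_1^2\le\Big(\sum_j\eta_j\Big)\Big(\sum_j\eta_j(u_j^\top x)^2\Big)\le K\|M\|_2^2/\lambda^2 .
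\]
For the restricted problem, replace $\bX$ by $\bX_A$.
\end{proof}

For $\theta=(h,w)\in\R^K\times\R^p$ let $\cL\theta=Eh+Zw$. Define $\langle\theta,\theta'\rangle=h^\top h'+w^\top\Sigma_Ww'$, with norm $|\theta|$. Note that $\bX_j=\cL(\delta_j,e_j)$ and $\langle(\delta_i,e_i),(\delta_j,e_j)\rangle=\Sigma_{ij}$.

\begin{lemma}\label{l:gram}
Let $\mathcal W\subset\R^p$ be a fixed subspace of dimension $d$, let $l>0$, and suppose that $r=\sqrt{(G+d+l)/N}\le1/2$. With probability at least $1-3e^{-l}$,
\begin{equation}\label{eq:gram}
|(\cL\theta)^\top\cL\theta'-\langle\theta,\theta'\rangle|\le Cr\,|\theta|\,|\theta'|\quad\text{for all }\theta,\theta'\in\R^K\times\mathcal W .
\end{equation}
\end{lemma}
\begin{proof}
Let the columns of $B$ be a $\Sigma_W$-orthonormal basis of $\mathcal W$. Then $\sqrt NZB$ and $\sqrt NE^\top ZB$ are standard normal matrices of sizes $(N-1)\times d$ and $K\times d$. The singular value bounds with $u=\sqrt{2l}$ give $\|(ZB)^\top ZB-I\|_2\le Cr$ and $\|E^\top ZB\|_2\le Cr$. Since $E^\top E=I$, the claim follows.
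\end{proof}

Let $\ell_0=\log(20p^2/\alpha)$, so that $G+\ell_0\le CN\eps^2$. Row $j$ of $F=D-\Delta$ is $N(0,\sigma_j^2I/N)$, where $\sigma_j^2=\Sigma_{W,jj}\le\sigma^2$. By \eqref{eq:gauss}, with probability at least $1-\alpha/20$,
\begin{equation}\label{eq:F}
\|F\|_{\infty,2}\le C\sigma\eps .
\end{equation}
In the next two lemmas we assume that
\begin{equation}\label{eq:range}
C_0\sigma\eps_1\le\lambda\le2\sigma,
\end{equation}
so that $\eps\le\eps_1\le2/C_0$ and $N\ge C_0^2$. Let $\cE$ be the event that \eqref{eq:F} holds and that, for all $i$ and $j$, \eqref{eq:gram} holds with $l=\ell_0$ for the span of $e_i$, $e_j$ and the columns of $\Psi'$. For these subspaces $r\le C\eps$, and $P(\cE^c)\le\alpha/5$. On $\cE$ we have $\|\bX_j\|_2\le2\sigma$ for all $j$ and $\|D\|_{\infty,2}\le2\sigma$.

For a feature $j$, put $\zeta=Z_j/\sigma_j$, $b=\Sigma_We_j/\sigma_j$ and $\tilde Z=Z-\zeta b^\top$. The matrix $\tilde Z$ has independent, identically distributed, centered normal rows and is independent of $\zeta$. Also $\|b\|_\infty\le\sigma$. We can write
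\[
R(V)=Q_jH_j(V)-\tilde ZV,\qquad Q_j=(E,\ \zeta),\qquad
H_j(V)=\begin{pmatrix}I-\Delta^\top V\\-b^\top V\end{pmatrix}\in\R^{G\times K}.
\]
The affine map $H_j$ is not random, and $\|Q_j^\top Q_j-I\|_2\le C\eps\le1/2$ on $\cE$. For $c\in\R^G$, the vector $R(V)^\top Q_jc$ is the sample covariance of the residual with $Q_jc$, and $H_j(V)^\top c$ is its population version. The next lemma is the key step. It does the job that the degrees-of-freedom adjustment does in \citet{BZ22}, but it requires no bound on the number of selected features.

\begin{lemma}\label{l:rot}
Assume \eqref{eq:range}. There is an event $\cE'$ of probability at least $1-\alpha/2$ such that on $\cE\cap\cE'$, for every $j$, every minimizer $\hat V$ and every $\hat c\in\R^G$,
\[
H_j(\hat V)^\top\hat c=0\quad\Longrightarrow\quad\|\hat R^\top Q_j\hat c\|_2\le C\eps_1\|\hat c\|_2 .
\]
\end{lemma}
\begin{proof}
We omit the index $j$. Let $\mathcal N$ be an $N^{-3/2}$-net of the unit sphere of $\R^G$ with at most $(1+2N^{3/2})^G\le N^{2G}$ points.

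\textbf{An auxiliary problem.} For $c\in\mathcal N$ define the non-random closed convex set $\mathcal V_c=\{V:\|H(V)^\top c\|_2\le1/N\}$, and discard $c$ if this set is empty. Let
\[
R_c(V)=Q(I-cc^\top)H(V)-\tilde ZV,\qquad f_c(V)=\tfrac12\|R_c(V)\|_F^2+\lambda\sum_i\|v_i\|_2 .
\]
Since $f_c$ is coercive, it has a minimizer $V_c$ on $\mathcal V_c$. The residual $R_c^*=R_c(V_c)$ does not depend on the choice of minimizer, and the first-order condition at $V_c$ gives
\begin{equation}\label{eq:sc}
\tfrac12\|R_c(V)-R_c^*\|_F^2\le f_c(V)-f_c(V_c)\quad\text{for all }V\in\mathcal V_c .
\end{equation}

\textbf{Rotation invariance.} Condition on $Q$. Let $\mathcal S\subset\R^{N-1}$ be the column space of $Q(I-cc^\top)$, and let $q_c$ be the projection of $Qc$ onto $\mathcal S^\perp$. The dimension of $\mathcal S^\perp$ is at least $N-G\ge N/2$. Let $O$ be an orthogonal matrix that fixes $\mathcal S$ pointwise. Replacing $\tilde Z$ by $O\tilde Z$ replaces $R_c(V)$ by $OR_c(V)$ and leaves $f_c$ unchanged, so it replaces $R_c^*$ by $OR_c^*$. As $O\tilde Z$ has the same law as $\tilde Z$, the matrices $OR_c^*$ and $R_c^*$ have the same law.

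Now take $O$ Haar distributed among such matrices and independent of $\tilde Z$. Then $O^\top q_c$ is distributed as $\|q_c\|_2\,\xi/\|\xi\|_2$, where $\xi$ is standard normal on $\mathcal S^\perp$ and independent of $R_c^*$. Let $u^2/2=2G\log N+\log(4p/\alpha)$, so that $u\le C\sqrt N\eps_1$. By \eqref{eq:gauss} and the lower bound on $\|\xi\|_2$, with probability at least $1-2e^{-u^2/2}$,
\begin{equation}\label{eq:rot}
\|R_c^{*\top}q_c\|_2\le\frac{\sqrt K+u}{\sqrt{N/2}-1-u}\|R_c^*\|_2\|q_c\|_2\le C\eps_1\|R_c^*\|_2\|q_c\|_2 .
\end{equation}
Let $\cE'$ be the event that \eqref{eq:rot} holds for all $j$ and $c$. By the union bound, $P(\cE')\ge1-\alpha/2$. From now on we work on $\cE\cap\cE'$. For $w\perp c$ we have $|(Qw)^\top Qc|\le C\eps\|w\|_2\le C\eps\|Qw\|_2$, and therefore
\begin{equation}\label{eq:q}
\|Qc-q_c\|_2\le C\eps,\qquad\|q_c\|_2\le\|Q\|_2\le2 .
\end{equation}

\textbf{Comparison with the estimator.} By Lemma~\ref{l:kkt} and \eqref{eq:range},
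\[
\|H(\hat V)\|_2\le1+2\sigma\sum_i\|\hat v_i\|_2\le1+2\sigma K/\lambda\le1+2\sqrt N/C_0\le\sqrt N .
\]
We may assume that $\|\hat c\|_2=1$. Choose $c\in\mathcal N$ within $N^{-3/2}$ of $\hat c$. Then $\hat V\in\mathcal V_c$.

Every $V\in\mathcal V_c$ has $\|R(V)-R_c(V)\|_F=\|Qc\|_2\|H(V)^\top c\|_2\le2/N$. If one of $\|R(V)\|_F$ and $\|R_c(V)\|_F$ is at most $\sqrt{2K}$, then both are at most $2\sqrt G$, and
\begin{equation}\label{eq:close}
|f(V)-f_c(V)|\le\frac GN\cdot4G+\frac2N\cdot2\sqrt G\le\frac{8G^2}N\le8\eps_1^2\le\frac12 .
\end{equation}
This applies to $\hat V$, because $\|\hat R\|_F\le\sqrt K$. It follows that $f_c(V_c)\le f(\hat V)+1/2\le f(0)+1/2\le K$, so \eqref{eq:close} applies to $V_c$ as well. Since $f(\hat V)\le f(V_c)$, inequality \eqref{eq:sc} gives $\frac12\|R_c(\hat V)-R_c^*\|_F^2\le16\eps_1^2$. Hence $\|\hat R-R_c^*\|_F\le C\eps_1$ and $\|R_c^*\|_2\le2$. Finally, by \eqref{eq:rot} and \eqref{eq:q},
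\begin{align*}
\|\hat R^\top Q\hat c\|_2&\le\|\hat R^\top Q(\hat c-c)\|_2+\|(\hat R-R_c^*)^\top Qc\|_2\\
&\quad+\|R_c^{*\top}(Qc-q_c)\|_2+\|R_c^{*\top}q_c\|_2\le C\eps_1 .\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{l:M}
Assume \eqref{eq:range}, and let $M_0=I-\Delta^\top\hat V$. On $\cE$:
\begin{enumerate}[(i)]
\item $\|M_0-M\|_2\le C\sigma\eps_1\|M\|_2/\lambda$;
\item if $G=2$, then $M\ge\lambda/(4\sigma)$;
\item if $\lambda\ge C_0\sigma\nu\eps_1$, then $M\succeq I/(16\nu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $M_0-M=F^\top\hat V$ and $\|F^\top\hat Vx\|_2\le\|F\|_{\infty,2}\|\hat Vx\|_1$. Apply \eqref{eq:F} and Lemma~\ref{l:kkt}.

(ii) Here $M$ is a scalar, and $1-M=D^\top\hat V\le2\sigma\|\hat V\|_1\le2\sigma M/\lambda$. Thus $M\ge\lambda/(\lambda+2\sigma)\ge\lambda/(4\sigma)$.

(iii) For a unit vector $x$ let $\theta=(\Omega x,-\Psi'x)$ and $\rho=(x^\top\Omega x)^{1/2}\ge\nu^{-1/2}$. From $\Sigma_W\Psi'=\Delta\Omega$ we get
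\[
|\theta|^2=\langle\theta,(x,0)\rangle=\rho^2,\qquad\langle\theta,(\delta_i,e_i)\rangle=0\quad\text{for all }i .
\]
Since $\hat Rx=Ex-\sum_i(\hat v_i^\top x)\bX_i$, inequality \eqref{eq:gram} and Lemma~\ref{l:kkt} give
\[
(\cL\theta)^\top\hat Rx\ge\rho^2-C\eps\rho\,(1+\sigma\|\hat Vx\|_1)\ge\rho^2-C\rho\,\sigma\eps_1/\lambda\ge\rho^2/2 .
\]
The last two steps use $\lambda\le2\sigma$ and $\sigma\eps_1/\lambda\le1/(C_0\nu)\le\rho/C_0$. As $\|\cL\theta\|_2\le2\rho$, we obtain $\|\hat Rx\|_2\ge\rho/4$. By Lemma~\ref{l:kkt}, $x^\top Mx\ge\rho^2/16\ge1/(16\nu)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{t:main}}
\begin{proof}
\textbf{Part 1.} Let $\tilde V$ minimize $f$ subject to $V_{A^c}=0$. Its residual $\tilde R$ is a function of $Z_A$. It satisfies $\|\bX_A^\top J^2\tilde R\|_{\infty,2}\le\lambda$ and, by Lemma~\ref{l:kkt}, $\|J^2\tilde R\|_2\le\sqrt2$. By Proposition~\ref{p:pop},
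\[
\bX_{A^c}=\bX_A\Gamma^\top+Z',\qquad Z'=Z_{A^c}-Z_A\Gamma^\top,
\]
and $Z'$ is independent of $Z_A$. Each column of $Z'$ has independent centered normal entries with a common variance of at most $\sigma^2/N$. Apply \eqref{eq:gauss} conditionally on $Z_A$. With probability at least $1-\alpha/20$,
\[
\|\bX_{A^c}^\top J^2\tilde R\|_{\infty,2}\le\kappa\lambda+C\sigma\eps<\lambda .
\]
Then $\tilde V$ satisfies the KKT conditions of the full problem, so $\hat R=\tilde R$. The strict inequality forces $\hat V_{A^c}=0$ for every minimizer.

\textbf{Part 2.} If $\lambda>2\sigma$, then \eqref{eq:F} gives $\|D\|_{\infty,2}\le\sigma+C\sigma\eps<\lambda$. Hence $\hat V=0$ and $\|\Delta-\Sigma\hat V\|_{\infty,2}\le\sigma\le\lambda$. We may therefore assume that $C_0\sigma\chi\eps_1\le\lambda\le2\sigma$, which implies \eqref{eq:range}, and work on $\cE\cap\cE'$.

\textit{Case 1: $G=2$, or $G\ge3$ and $\chi=\nu$.} Let $m$ be the smallest eigenvalue of $M$. By Lemma~\ref{l:M}(ii) or (iii), together with $\|M\|_2\le1$,
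\[
\|M\|_2\le16\chi m,\qquad m\ge\frac{\lambda}{32\sigma\chi}\ge\frac{C_0\eps_1}{32}.
\]
Lemma~\ref{l:M}(i) now gives
\begin{equation}\label{eq:MM}
\|M_0-M\|_2\le C\sigma\chi\eps_1m/\lambda\le m/2,
\end{equation}
so $M_0$ is invertible. Fix $j$, let $\gamma\in\R^K$ be row $j$ of $\Delta-\Sigma\hat V$, and let $h$ solve $M_0^\top h=\gamma$. Put $\hat c=(\delta_j-h,\ \sigma_j)\in\R^G$. Then $\|\hat c\|_2\le\sigma+\|h\|_2$,
\[
H_j(\hat V)^\top\hat c=M_0^\top\delta_j-\hat V^\top\Sigma_We_j-M_0^\top h=\gamma-\gamma=0,
\qquad Q_j\hat c=\bX_j-Eh .
\]
By Lemma~\ref{l:rot}, $\|\hat R^\top\bX_j-Mh\|_2\le C\eps_1(\sigma+\|h\|_2)$. By the KKT conditions,
\[
\|\hat R^\top\bX_j\|_2\le\lambda+\|J^2-I\|_2\|\hat R\|_2\|\bX_j\|_2\le\lambda+C\sigma\eps_1 .
\]
Therefore
\begin{equation}\label{eq:h}
m\|h\|_2\le\|Mh\|_2\le\lambda+C\sigma\eps_1+C\eps_1\|h\|_2 .
\end{equation}
Since $C\eps_1\le m/2$ and $C\sigma\eps_1\le\lambda$, it follows that $\|h\|_2\le4\lambda/m\le128\sigma\chi$. Using the second of these bounds in \eqref{eq:h} and the first together with \eqref{eq:MM},
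\[
\|\gamma\|_2\le\|Mh\|_2+\|M_0-M\|_2\|h\|_2\le\lambda+C\sigma\chi\eps_1 .
\]

\textit{Case 2: $G\ge3$ and $\chi=1+\sigma\sqrt{s\phi}$.} For $j\in A$ we have $\phi\ge(\Sigma_{AA}^{-1})_{jj}\ge\sigma^{-2}$. Hence $s\le\chi^2$ and $(G+s+\ell_0)/N\le C\chi^2\eps^2\le C/C_0^2$. Apply Lemma~\ref{l:gram} to the span of $\{e_j:j\in A\}$. With probability at least $1-3\alpha/20$, all $v$ supported on $A$ satisfy
\[
\|v\|_2^2/\phi\le v^\top\Sigma v\le4\|\bX v\|_2^2 .
\]
For a unit vector $x$, the vector $\hat Vx$ is supported on $A$ by part~1, and $\|\bX\hat Vx\|_2=\|Ex-\hat Rx\|_2\le2$. Thus $\|\hat Vx\|_1\le4\sqrt{s\phi}$. On $\cE$, all entries of $T-\Sigma$ are at most $C\sigma^2\eps$ in absolute value. The identity $\Delta-\Sigma\hat V=(D-T\hat V)-F+(T-\Sigma)\hat V$ gives
\[
\|\Delta-\Sigma\hat V\|_{\infty,2}\le\lambda+C\sigma\eps+C\sigma^2\eps\sqrt{s\phi}\le\lambda+C\sigma\chi\eps_1 .
\]

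In both cases part~2 follows because $C_0\ge C$. The failure probabilities add up to at most $\alpha/20+\alpha/5+\alpha/2+3\alpha/20<\alpha$.

\textbf{Part 3.} The bound in part~2 is at most $2\lambda$. Combine it with part~1 and Proposition~\ref{p:pop}.
\end{proof}

\subsection*{Proof of Corollary~\ref{c:exact}}
\begin{proof}
Apply parts 1 and 3 of Theorem~\ref{t:main} with $\alpha=1/N$, for which $\eps=O(\sqrt{\log p/N})$.
\end{proof}

\subsection*{Proof of Corollary~\ref{c:within}}
\begin{proof}
Since $\chi\le\nu$, all parts of Theorem~\ref{t:main} apply, and we work on the event from its proof. We have $\Delta-\Sigma\hat V=\Sigma_W(\tilde\Psi M_0-\hat V)$, and the rows of $\tilde\Psi M_0-\hat V$ outside $A$ vanish. Part~2 then gives the error bound. If $\lambda>2\sigma$, then $M_0=I$. Otherwise Lemmas~\ref{l:kkt} and~\ref{l:M} give $I/(16\nu)\preceq M\preceq I$ and $\|M_0-M\|_2\le C/(C_0\nu)\le1/(32\nu)$.
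\end{proof}

\subsection*{Proof of Theorem~\ref{t:seq}}
\begin{proof}
The number of observations requested from group $g$ is binomial with mean at most $n_g/2$. By the Chernoff bound, it exceeds $n_g$ with probability at most $2^{-n_g}e^{n_g/2}\le e^{-n_g/6}$. It therefore suffices to analyze the algorithm with an unlimited supply from each group. The pairs $(x_t,z_t)$ are then independent and identically distributed, with $\E x_tx_t^\top=\Sigma$, $\E x_tz_t^\top=\Delta$ and $\E z_tz_t^\top=I$.

Fix a column $r$, and let $\Delta_r$ be column $r$ of $\Delta$. Put $L(v)=\E(z_{tr}-x_t^\top v)^2$ and $\gamma(v)=\Delta_r-\Sigma v$.

\textbf{Three inequalities.} Expanding the square gives
\begin{equation}\label{eq:i1}
2v^\top\gamma(v)=1-L(v)-v^\top\Sigma v\le1-L(v).
\end{equation}
Given the two labels, each of $x_{tj}$ and $z_{tr}-x_t^\top v$ has the form $c+\xi+\xi'$, where $c$ is a constant and $\xi,\xi'$ are independent and centered with kurtosis at most $\vartheta$. Since $\vartheta\ge3$, the sum $\xi+\xi'$ also has kurtosis at most $\vartheta$. Minkowski's inequality then gives $\E(c+\xi+\xi')^4\le4\vartheta\{\E(c+\xi+\xi')^2\}^2$. The conditional second moment of $x_{tj}$ is at most $2\bar\sigma^2$. Applying the Cauchy--Schwarz inequality conditionally and averaging over the labels,
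\begin{equation}\label{eq:i2}
\E\,x_{tj}^2(z_{tr}-x_t^\top v)^2\le8\vartheta\bar\sigma^2L(v)\le\tau^2L(v).
\end{equation}
Next, let $w$ be one of the functions $\omega(u)$, $e^u$ and $e^{-u}$. Its derivative is locally Lipschitz, with $|w'|\le w$ and $w''\le w$ almost everywhere. Hence $w(u+y)\le e^{|y|}w(u)$, and for $|y|\le1$ Taylor's formula gives
\[
w(u+y)-w(u)-w'(u)y\le w(u)(e^{|y|}-1-|y|)\le\tfrac34w(u)y^2 .
\]
Since $|\clip(y)-y|\le y^2/4$, it follows that for all real $u$ and $y$,
\begin{equation}\label{eq:i3}
w(u+\clip(y))\le w(u)+w'(u)y+w(u)y^2 .
\end{equation}

\textbf{Supermartingales.} Let $a=\beta^2\tau^2=\ell/n$ and
\[
\Phi_t=\sum_j\omega(S_{tj}),\qquad B_t=a\sum_{i\le t}L(v^{(i)}),\qquad\bar S_t=\beta\sum_{i\le t}\gamma(v^{(i)}).
\]
The vector $v^{(t)}$ is determined by the first $t-1$ pairs, and $\omega'(S_{t-1})=4\beta\tau^2\Phi_{t-1}v^{(t)}$. Write $\E_{t-1}$ for the expectation given these pairs. By \eqref{eq:i3}, \eqref{eq:i2} and \eqref{eq:i1},
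\begin{align*}
\E_{t-1}\Phi_t&\le\Phi_{t-1}\{1+4a\,v^{(t)\top}\gamma(v^{(t)})+aL(v^{(t)})\}\le\Phi_{t-1}\exp\{2a-aL(v^{(t)})\},\\
\E_{t-1}e^{\pm(S_{tj}-S_{t-1,j})}&\le\exp\{\pm\beta\gamma_j(v^{(t)})+aL(v^{(t)})\}.
\end{align*}
Thus $(\Phi_t/p)\exp(B_t-2at)$ and $\exp\{\pm(S_{tj}-\bar S_{tj})-B_t\}$ are non-negative supermartingales that start at $1$. By the maximal inequality, each exceeds $e^\ell$ at some time with probability at most $e^{-\ell}$. Over all columns there are $K(2p+1)\le3pK$ of them. With probability at least $1-\alpha$, therefore, for every column and all $t\le n$,
\[
\log(\Phi_t/p)+B_t\le3\ell,\qquad\|S_t-\bar S_t\|_\infty\le B_t+\ell .
\]
Since $\Phi_t\ge p$, we get $B_t\le3\ell$. Since $\Phi_t\ge\frac12\exp(\|S_t\|_\infty-\Lambda)$ and $\log(2p)\le\ell$, we get $\|S_t\|_\infty\le\Lambda+4\ell-B_t$. Consequently
\begin{equation}\label{eq:S}
\|\bar S_t\|_\infty\le\Lambda+5\ell,\qquad\|S_t-\bar S_t\|_\infty\le4\ell .
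\end{equation}

\textbf{Conclusion.} As $\gamma$ is affine, column $r$ of $\Delta-\Sigma\bar V$ equals $\bar S_n/(\beta n)$. By \eqref{eq:S}, its entries are at most $(\lambda+5\bar\eps)/\sqrt K$ in absolute value. This proves the second claim.

The condition on $\lambda$ is equivalent to $(1-\kappa)\Lambda\ge9\ell$. We have $v^{(1)}=0$. Suppose that $v^{(1)},\dots,v^{(t)}$ vanish outside $A$. By Proposition~\ref{p:pop}, $(\bar S_t)_{A^c}=\Gamma(\bar S_t)_A$. For $j\notin A$, \eqref{eq:S} then gives
\[
|S_{tj}|\le\kappa(\Lambda+5\ell)+4\ell\le\Lambda,
\]
so $\omega'(S_{tj})=0$ and $v^{(t+1)}$ vanishes outside $A$. By induction $\bar V_{A^c}=0$. The last claim follows from Proposition~\ref{p:pop} and $5\bar\eps\le\lambda$.
\end{proof}

\subsection*{Proof of Theorem~\ref{t:lower}}
\begin{proof}
The assumptions give $N\ge36\log p\ge108\log4$, so $p>10^6$. The scores are $y_1=1$ and $y_2=-1$. For $b\in\R^{p-1}$ let $P_b$ be the model in which $X_{i1}\sim N(0,1)$ and, given $X_{i1}$, the other coordinates are $N(w_ib,I)$ with $w_i=y_{Y_i}+X_{i1}$. Then
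\[
\Delta=\begin{pmatrix}0\\b\end{pmatrix},\quad
\Sigma_W^{-1}=\begin{pmatrix}1+\|b\|_2^2&-b^\top\\-b&I\end{pmatrix},\quad
\tilde\Psi=\begin{pmatrix}-\|b\|_2^2\\b\end{pmatrix},\quad
\Psi'=\frac{\tilde\Psi}{1+\|b\|_2^2}.
\]
Let $\varrho=\frac14\sqrt{\log p/N}\le1/(4\phi_0)$, $k=\lfloor\phi_0/(4\varrho)\rfloor$ and $q=\lfloor(p-1)/k\rfloor$. Then $\phi_0/(8\varrho)\le k\le N\le p^{1/3}$ and $q\ge p^{2/3}/2$. Fix $k$ disjoint blocks of $q$ coordinates. Draw $b$ by placing the value $\varrho$ at one uniformly chosen coordinate of each block, independently, and zero elsewhere. Then
\[
\|b\|_1\le\phi_0/4,\qquad\phi_0\varrho/8\le\|b\|_2^2\le1/16 .
\]

These models and $P_0$ satisfy the stated constraints with $A$ consisting of the first feature and the features on which $b$ is non-zero. Indeed, $s\le k+1$, $\Sigma_{A^cA}=0$ and $\Sigma_{jj}\le1+2\varrho^2\le2$. Moreover, $\Sigma^{-1}=\Sigma_W^{-1}-\tilde\Psi\tilde\Psi^\top/(1+\|b\|_2^2)$ gives $\phi\le3+2\|b\|_1\le\phi_0$.

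Let $\bar P$ be the mixture of the $P_b$, and let $b'$ be an independent copy of $b$. For $u=b^\top b'\in[0,1/16]$, integrating first over the coordinates $2,\dots,p$ gives
\[
\E_{P_0}\left(\frac{dP_b}{dP_0}\frac{dP_{b'}}{dP_0}\right)=\prod_{i=1}^N\E e^{uw_i^2}
=\left\{\frac{e^{u/(1-2u)}}{\sqrt{1-2u}}\right\}^N\le e^{4Nu}.
\]
The variable $u/\varrho^2$ is binomial with parameters $k$ and $1/q$, and $e^{4N\varrho^2}=p^{1/4}$. Hence
\[
\E_{P_0}(d\bar P/dP_0)^2\le(1+p^{1/4}/q)^k\le\exp(2p^{-1/12})\le2 .
\]
The total variation distance between $\bar P$ and $P_0$ is therefore at most $1/2$, and the two error probabilities of any test add up to at least $1/2$.

Under $P_0$ we have $\psi'_1=0$. Under each $P_b$ in the mixture, $|\psi_1'|\ge\frac{16}{17}\cdot\frac{\phi_0\varrho}8=\frac{\phi_0}{34}\sqrt{\log p/N}$. Consider the test that rejects $P_0$ when $|v_1|\ge\frac{\phi_0}{68}\sqrt{\log p/N}$. It errs with probability at least $1/4$ under $P_0$ or under some $P_b$, and whenever it errs, $|v_1-\psi_1'|\ge\frac{\phi_0}{68}\sqrt{\log p/N}$.
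\end{proof}

\end{document}
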